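# Patch Transport: Matching Non-trainable Patches Approximates Edit Distance on Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Patch-based graph models assume that two graphs are alike when they are built from the same patches. We turn this assumption into a worst-case guarantee for graph edit distance. We define *patch transport*, a linear program that cuts two graphs into matching patches jointly. It has no trainable parameters, is permutation invariant, and is solvable in polynomial time.

On labelled planar graphs of bounded degree, patch transport approximates the edit distance per copy within a factor $O(\log^2 n)$. This distance equals the largest gap that any sum-pooled, edit-stable model can produce between the two graphs. We also prove a rounding theorem for all graphs. Together, these results give a polynomial-time algorithm that matches 99% of the nodes at $O(\log^2 n)$ times the optimal edit cost. If $\varepsilon n$ edits suffice, it finds a complete alignment with $\tilde O(\varepsilon^{1/3})n$ edits, for every $\varepsilon$. No bound on treewidth and no cluster structure is assumed.

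## 1 Introduction

Learning on molecules and meshes requires a notion of when two graphs are close. The standard one is the graph edit distance (GED). It is NP-hard even on trees [12], so in practice it is estimated by heuristics or neural networks.

Gao et al. [10] proposed PatchGT, which segments a graph by spectral clustering and treats the patches as tokens. They showed that patches distinguish some graphs that the 1-WL algorithm cannot. Two questions remain. Can patches tell *how far apart* two graphs are? And do they help on graphs without clear clusters, a case that Gao et al. list as a limitation?

Planar graphs are a natural test. They include grids, which have no small balanced cuts. On a grid, small patches cut many edges, while a large patch is spoiled by one edit. We therefore choose the patches of the two graphs together and allow a matched pair of patches to contain defects. There are exponentially many such pairs, but we show that a polynomial-size linear program can search them. Our contributions are as follows.

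- We prove that patch transport approximates the edit distance per copy within $O(\log^2 n)$ on planar graphs of bounded degree (Theorem 1). This distance is exactly what stable sum-pooled models can detect (Proposition 1).
- We show, for all graphs, how to round an alignment of many copies to a match between single copies (Theorem 2).
- We obtain a polylogarithmic bicriteria approximation of GED on these planar graphs, and an $\tilde O(n^{2/3})$-approximation with every node matched (Theorem 3). To our knowledge, no polynomial-time algorithm with either guarantee was known. Theorem 4 gives two extensions beyond planar graphs.

## 2 Related Work

**Approximating edit distance.** Polylogarithmic approximations are known for strings [6] and ordered trees [11] with move operations. They use hierarchical parsing into pieces with boundaries of constant size, which grids do not have. O'Donnell et al. [17] study *robust isomorphism*: given two nearly isomorphic graphs, find a near-isomorphism. They report an algorithm for trees by Wu, Yoshida, Zhou and Vijayaraghavan. They also prove that general graphs admit none, assuming Feige's random 3XOR hypothesis. Breitung et al. [4] compare GED with an optimal transport relaxation. That relaxation splits nodes into fractions, whereas ours takes disjoint copies of the graph.

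**Planar graphs.** The closest earlier result is due to Newman and Sohler [16]: patch statistics determine a planar graph of bounded degree up to $\varepsilon n$ edits. The error is additive, and the resulting testers need $\exp(\Theta(\varepsilon^{-2}))$ queries [3]. Our running time is one fixed polynomial, for all $\varepsilon$ and all label sets.

**Graph representations.** Bi-Lipschitz message-passing networks [18] preserve metrics that vanish on 1-WL-equivalent graphs. They therefore cannot approximate GED, even on unions of cycles.

**Borrowed tools.** Comparing graphs through disjoint copies goes back to Elek [7]. Our path constraints adapt the unique games relaxation of Gupta and Talwar [13], and we round them with the partition of Calinescu, Karloff and Rabani [5]. Lemma 5 uses the classical subtraction of bijections [9].

## 3 Patch Transport

### 3.1 Background

Graphs are simple and have discrete labels on nodes and edges. We compare graphs $G,H$ with $n\ge2$ nodes each and degrees at most $\Delta\ge2$. An *edit* relabels a node, or inserts or deletes an edge. Graphs of unequal size are padded with isolated blank nodes. We write $\partial A$ for the set of edges leaving $A$. The letter $C$ denotes absolute constants.

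A *match* is a bijection $\sigma:A\to B$ with $A\subseteq V(G)$ and $B\subseteq V(H)$. An edge is *kept* if $\sigma$ or $\sigma^{-1}$ maps it to an edge with the same label. The cost of $\sigma$ is

$$c(\sigma)=\#\{\text{nodes of }A\text{ whose label changes}\}+\#\{\text{unkept edges meeting }A\text{ or }B\}.$$

An *alignment* is a match of all nodes. The edit distance $d(G,H)$ is the least cost of an alignment. Let $mG$ denote $m$ disjoint copies of $G$. The *edit distance per copy* is

$$d_\infty(G,H)=\inf_{m\ge1}\frac{d(mG,mH)}{m}\ \le\ d(G,H).$$

A *transport* assigns weights $w_\sigma\ge0$ to matches so that every node of both graphs is covered with total weight one. Its cost is $\sum_\sigma w_\sigma c(\sigma)$.

**Cores.** A *core* of a graph is a maximal set $R$ of at least four nodes, no two of which can be separated by deleting at most two other nodes. We use three classical facts.

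- **(F1)** Every component of $G-R$ has at most two neighbours. The *torso* of $R$ joins two nodes of $R$ if they are adjacent in $G$ or are the two neighbours of such a component. The torso is 3-connected, and $G$ contains a subdivision of it. All cores can be found in polynomial time [14, 19].
- **(F2)** Every connected graph has a tree-decomposition in which adjacent bags share at most two nodes. We call these intersections *adhesion sets*. Each bag is a core, has at most two nodes, or becomes a cycle when its adhesion sets are made cliques [19].
- **(F3)** A 3-connected planar graph has a unique embedding in the sphere, up to reflection [20].

### 3.2 Model design

Let $G$ and $H$ be planar, and fix an embedding of every torso. The model has three parts: patches with small boundary, tokens from which larger patches are assembled, and a linear program.

**Patches with small boundary.** A *cell* is a component that remains after deleting at most four nodes. For each pair of isomorphic cells, one in $G$ and one in $H$, we list one isomorphism. We also list all $n^2$ matches of single nodes. Call this list $\mathcal M$.

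**Tokens.** The *atoms* of a core $R$ are the nodes and edges of its torso. A node atom $u$ owns the set $O(u)$, consisting of $u$ and the components of $G-R$ whose only neighbour is $u$. An edge atom $uv$ owns the union $O(uv)$ of the components whose neighbours are $u$ and $v$. The atoms of one core own disjoint sets.

A *token* pairs an atom of $G$ with an atom of $H$ and has a sign $\epsilon\in\{+,-\}$.

- A *node token* $(u,y,\psi,\epsilon)$ requires an isomorphism $G[O(u)]\to H[O(y)]$ sending $u$ to $y$. Here $\psi$ is a bijection between the torso neighbours of $u$ and those of $y$. It preserves their cyclic order if $\epsilon=+$ and reverses it otherwise. The token has one *port* for each torso neighbour of $u$.
- An *edge token* $(u\mapsto y,\ v\mapsto y',\ \epsilon)$ requires this map to extend to an isomorphism $G[O(uv)\cup\{u,v\}]\to H[O(yy')\cup\{y,y'\}]$. It has two ports, $u$ and $v$.

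We fix one such isomorphism for each token. Port $v$ of $(u,y,\psi,\epsilon)$ is *linked* to port $u$ of $(u\mapsto y,\ v\mapsto\psi(v),\ \epsilon)$, if that token exists over the same two cores. Since $\psi(v)$ and $\epsilon$ determine $\psi$, each port has at most one link. Let $\mathrm{dead}(p)$ count the ports of $p$ with no link.

Two distinct tokens *conflict* if they share an atom or lie over different pairs of cores. A conflict-free set $Q$ defines a match $\sigma_Q$ between the sets its atoms own. A port of a token in $Q$ is *open* unless it is linked to another token in $Q$. Let $\mathrm{open}(Q)$ count these ports.

**The linear program.** There are nonnegative variables $w_\sigma$ for $\sigma\in\mathcal M$, $x_p$ for tokens, and $z_{pq}$ for links. Define

$$\mathrm{PT}(G,H)=\min\ \sum_{\sigma\in\mathcal M}c(\sigma)\,w_\sigma+\sum_p\mathrm{dead}(p)\,x_p+\sum_{pq}z_{pq}$$

subject to three constraints.

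1. For each node of $G$ or $H$, the weights $w_\sigma$ of matches containing it and $x_p$ of tokens owning it sum to one.
2. $z_{pq}\ge|x_p-x_q|$ for every link.
3. Along every path of links from $p$ to a token that conflicts with $p$, the $z$-values sum to at least $x_p$.

There are polynomially many variables, and planar isomorphism is decidable in polynomial time [14]. Constraint 3 can be written with shortest-path variables. So $\mathrm{PT}$ is computable in polynomial time.

## 4 Theoretical Analysis

We state the results here and prove them in the appendix.

### 4.1 Patches measure what sum-pooled models can detect

A *stable readout* is an isomorphism-invariant real function of graphs that adds over disjoint unions and changes by at most one per edit. We place no limit on the cost of computing it.

**Proposition 1.** *For all graphs, $d_\infty(G,H)$ is the maximum of $f(G)-f(H)$ over stable readouts $f$. If $G\not\cong H$, then $d_\infty(G,H)\ge1/2$.*

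Patch transport estimates this maximum.

**Theorem 1.** *For planar graphs $G$ and $H$,*

$$\frac{\mathrm{PT}(G,H)}{C\Delta^2}\ \le\ d_\infty(G,H)\ \le\ C\Delta\log^2 n\cdot\mathrm{PT}(G,H).$$

### 4.2 Permutation invariance

Cells, cores and atoms do not depend on the node order. Reflecting a torso only exchanges the two signs. The isomorphisms that we fixed do not affect the coefficients of the program. So $\mathrm{PT}(G,H)$ is invariant to node permutations of either graph.

### 4.3 From patches to an edit sequence

An alignment of many copies may use different matches in different copies. The next theorem extracts one consistent match. It does not assume planarity.

**Theorem 2.** *Suppose we are given an alignment of $mG$ with $mH$ of cost $m\tau$, and $\delta\in(0,1)$. In time polynomial in $mn$ we can find a match between $G$ and $H$ that covers at least $(1-\delta)n$ nodes and costs at most $3\tau/\delta^2$. We can also find an alignment of cost at most $(\Delta+4)\,\tau^{1/3}n^{2/3}$.*

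**Theorem 3.** *Let $G,H$ be planar with $d=d(G,H)>0$, and put $L=\ln(16\Delta n/d)$. Randomized polynomial-time algorithms find*

*(a) for any $\delta\in(0,1)$, a match of at least $(1-\delta)n$ nodes with expected cost at most $C\Delta^3\delta^{-2}L^2\,d$;*

*(b) an alignment with expected cost at most $C\Delta^2(L^2d)^{1/3}n^{2/3}$.*

For fixed $\Delta$ and $d=\varepsilon n\le n/2$, part (b) gives $O(\varepsilon^{1/3}\log^{2/3}(1/\varepsilon))\,n$ edits. This is a robust isomorphism algorithm whose error rate does not depend on $n$. Since $d\ge1$, it is also an $\tilde O(n^{2/3})$-approximation of GED.

**Theorem 4.** *(a) Suppose that in both graphs the edges at each node have distinct labels. Then, without planarity, $d_\infty$ can be approximated within $O(\log^2n)$ in polynomial time, and Theorem 3 holds with $L=\log n$.*

*(b) Fix $\Delta$ and a proper minor-closed class containing $G$. Given $\varepsilon\le1/2$ with $d(G,H)\le\varepsilon n$, an alignment of expected cost $O((\varepsilon\log(1/\varepsilon))^{1/3})\,n$ can be found in time $2^{O(1/\varepsilon^2)}\mathrm{poly}(n)$.*

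### 4.4 Comparison with segmenting each graph separately

One could instead segment $G$ in advance, pair identical patches, and rebuild the others. This can cost polynomially many edits when one edit suffices.

**Proposition 2.** *For every partition of the $\sqrt n\times\sqrt n$ grid with $n\ge9$, the number of cut edges plus the expected size of the patch containing a uniformly random node is at least $n^{2/3}/4$.*

To apply this, give the grid distinct labels and obtain $H$ by relabelling one random node.

## 5 Conclusion and Limitations

On planar graphs of bounded degree, jointly chosen patches give worst-case guarantees for edit distance, even when there are no clusters.

The polylogarithmic factor holds for $d_\infty$, and for GED when a fixed small fraction of nodes may stay unmatched. For complete alignments we prove only the factor $\tilde O(n^{2/3})$. We do not know whether $d\le n^{o(1)}d_\infty$ always holds. The planar bounds depend on the degree, the labels are discrete, and the linear program is large. We report no experiments.

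## A Appendix

The cost of an alignment is a sum of distances over nodes and pairs of nodes. Distinct node labels are at distance 1. An edge is at distance 1 from a non-edge and at distance 2 from an edge with another label. Hence the cost of a composition of alignments is at most the sum of their costs.

### A.1 Proof of Theorem 1

We use four lemmas.

**Lemma 1.** *If $Q$ is conflict-free, then $c(\sigma_Q)\le2\Delta\,\mathrm{open}(Q)$.*

*Proof.* Node labels are preserved, and edges inside one owned set are kept. Any other edge of $G$ meeting the domain has one of two forms. It joins a core node $u$ to $O(uv)$, and involves the atoms $u,uv$. Or it joins core nodes $u,v$, and involves the atoms $u,uv,v$.

At least one involved atom has a token in $Q$. If all of them do, and consecutive tokens are linked, the edge is kept. Otherwise a port between two consecutive involved atoms is open, and we charge the edge to it. A port between $u$ and $uv$ is charged only by edges at $u$, so at most $\Delta$ times. The same argument applies to $H$. ∎

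**Lemma 2.** *Let $\pi$ be an alignment of two planar graphs. Their nodes can be partitioned among listed matches and matches $\sigma_Q$ with $Q$ conflict-free, so that*

$$\sum_{\sigma\text{ listed}}c(\sigma)+\sum_Q\mathrm{open}(Q)\le C\Delta^2c(\pi).$$

*Proof.* Identify the two node sets through $\pi$, and let $K$ be the graph of kept edges. *Mark* each node whose label changes or that meets an unkept edge. At most $2c(\pi)$ nodes are marked. An unmarked node has the same label and the same edges in $G$, $H$ and $K$.

A component of $K$ without marks is a cell of both graphs and is matched at cost zero. We treat the other components one at a time. So assume that $K$ is connected and has $k\ge1$ marks.

*Step 1: isolating the marks.* Take the decomposition (F2) of $K$, with tree $\mathcal T$ and bags $B_t$. Assign each mark to a tree node whose bag contains it. Let $\mathcal T'$ be the smallest subtree containing these tree nodes. Let $M$ consist of these tree nodes and the nodes of degree at least three in $\mathcal T'$. Then $|M|\le2k$, and the $\mathcal T'$-degrees of the nodes in $M$ sum to $2(|M|-1)\le4k$.

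Call an edge of $\mathcal T'$ *special* if it meets $M$. Let $Z$ consist of the marks and the adhesion sets of special edges. Every node of $Z$ lies in a bag of $M$. For $t\in M$, a node of $Z\cap B_t$ is either a mark assigned to $t$ or lies in the adhesion set of a special edge at $t$. Therefore

$$|Z|\le\sum_{t\in M}|Z\cap B_t|\le9k.\tag{1}$$

Match the nodes of $Z$ singly, at cost at most $2\Delta+1$ each.

*Step 2: cells.* Deleting the special edges splits $\mathcal T$ into *regions*. Each component of $K-Z$ appears in only one region. There are three kinds of region.

- The region contains no node of $M$. It meets exactly two special edges, so its components of $K-Z$ have at most four neighbours. Take them as cells.
- The region contains $t\in M$, and $B_t$ is not a core. The nodes of $Z$ appearing in the region lie in $B_t$. This bag is a cycle or has at most two nodes, so the components of $K-Z$ in the region have at most two neighbours. Take them as cells.
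- The region contains $t\in M$, and $R=B_t$ is a core. The components of $K-R$ inside the region contain no node of $Z$. Take those with a neighbour in $Z$ as cells.

These cells are unmarked, so they are isomorphic cells of $G$ and $H$. Each costs at most $8\Delta$. Each has a neighbour in $Z$, so there are at most $\Delta|Z|$ of them.

*Step 3: tokens.* Fix a core $R$ from the third case. It remains to cover $R\setminus Z$ and the components of $K-R$ with no neighbour in $Z$.

A component of $K-R$ outside the region has all its neighbours in $Z$. So every component $D$ of $K-R$ adjacent to some $u\in R\setminus Z$ is unmarked.

Adding edges cannot separate nodes, so $R$ lies in a core $R_G$ of $G$. In $G$, the set $D$ still has at most two neighbours, and they separate it from some node of $R$. Hence $D$ is disjoint from $R_G$ and is a component of $G-R_G$. It follows that $u$ has the same torso neighbours in $R_G$ as in $R$, and that $u$ and its torso edges own the same sets. The same holds for a core $R_H\supseteq R$ of $H$.

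Next we compare cyclic orders. Realize the torso edges of $R$ by internally disjoint paths in $K$, each being an edge or passing through one component of $K-R$. Listing the nodes of $R_G$ along each path gives a subdivision of the torso of $R$ inside the torso of $R_G$. The edges at nodes of $R\setminus Z$ are not subdivided. So the embedding fixed for $R_G$ induces an embedding of the torso of $R$ with the same cyclic orders on $R\setminus Z$. So does the embedding fixed for $R_H$. By (F3), these cyclic orders either all agree or are all reversed. Let $\epsilon$ be the corresponding sign.

Let $Q$ consist of the identity tokens of sign $\epsilon$ on the nodes of $R\setminus Z$ and on the torso edges between them. This set is conflict-free and covers exactly the remaining nodes of the region. Its open ports correspond to torso edges from $R\setminus Z$ to $R\cap Z$. The torso has degree at most $\Delta$ by (F1), so $\mathrm{open}(Q)\le\Delta|R\cap Z|$. Summing all costs and using (1) proves the lemma. ∎

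**Lemma 3.** *Suppose every component of $G$ has at most $s$ nodes, where $s\ge2$. In randomized polynomial time we can find a transport whose matches have at most $s$ nodes and whose expected cost is at most $C\Delta\log s\cdot\mathrm{PT}(G,H)$.*

*Proof.* Take an optimal solution and keep the tokens with $x_p>0$. Give each link between them the length

$$\ell_{pq}=\frac{z_{pq}}{\max(x_p,x_q)}.$$

Conflicting tokens are at distance at least $1/2$. Indeed, take a path from $p$ to a conflicting token, and let $x^*$ be the largest $x$-value on it. Constraint 3 gives $\sum z\ge x_p$, and constraint 2 gives $\sum z\ge x^*-x_p$. Hence $\sum\ell\ge\sum z/x^*\ge1/2$.

A ball of radius $1/5$ is therefore conflict-free. A planar torso on at most $s$ nodes has at most $4s$ atoms, so the ball has at most $4s$ tokens.

Choose $\rho$ uniformly in $[1/20,1/10]$ and order the tokens at random. Assign each token to the first token within distance $\rho$ of it. The resulting clusters are conflict-free.

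We claim that a link $pq$ is cut with probability at most $20\ell_{pq}(1+\ln4s)$. This is trivial if $\ell_{pq}>1/10$. Otherwise, every centre that can capture $p$ or $q$ is within $1/5$ of $p$. Sort these at most $4s$ centres by their distance to $\{p,q\}$. The link is cut only if the first centre to capture an end captures just one end. For the $j$-th centre, this requires $\rho$ to lie in an interval of length at most $\ell_{pq}$. It also requires that centre to precede the $j-1$ closer ones. The probability is at most $20\ell_{pq}/j$, and summing over $j$ proves the claim.

For each cluster $P$ and each $\theta>0$, give the set $Q=\{p\in P:x_p\ge\theta\}$ the weight $d\theta$. There are polynomially many distinct sets, and token $p$ receives total weight $x_p$. By constraint 1, the matches $\sigma_Q$ and the listed matches form a transport.

It remains to bound the weighted number of open ports. Dead ports contribute $\sum_p\mathrm{dead}(p)x_p$. An uncut link, or a link to a discarded token, contributes $|x_p-x_q|\le z_{pq}$. A cut link contributes at most $2\max(x_p,x_q)$, which is at most $40(1+\ln4s)z_{pq}$ in expectation. Lemma 1 finishes the proof. ∎

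The overlapping patches of a transport need not assemble into disjoint copies of $G$. The next lemma makes them do so.

**Lemma 4.** *Suppose we are given a transport of cost $T$ whose matches have at most $s$ nodes, for an integer $s\ge2$. In time polynomial in $s$ and the input size, we can find an alignment of $sG$ with $sH$ whose expected cost per copy is at most*

$$C\log s\,\big(T+\Delta n/\sqrt s\big).$$

*Proof.* Take $\lfloor sw_\sigma\rfloor$ copies of each match $\sigma$. Independently, take one more with probability $sw_\sigma-\lfloor sw_\sigma\rfloor$. The number $N(v)$ of chosen matches covering a node $v$ has mean $s$ and variance at most $s$. So $\mathbb E\sum_v|N(v)-s|\le2n\sqrt s$, where the sum runs over both graphs.

While some node is covered more than $s$ times, remove it and its partner from one match. Then add matches of single nodes until every node is covered exactly $s$ times. This takes $O(\sum_v|N(v)-s|)$ operations, each costing at most $2\Delta+1$. We obtain matches $\sigma_i:A_i\to B_i$ of total cost $\Gamma$, with

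$$\mathbb E\,\Gamma\le sT+C\Delta n\sqrt s.$$

These matches align $\bigsqcup_iG[A_i]$ with $\bigsqcup_iH[B_i]$ at cost at most $\Gamma$. By symmetry, it suffices to align $\bigsqcup_iG[A_i]$ with $sG$ at cost $C\Gamma\log s$. Note that $\sum_i|\partial A_i|\le\Gamma$.

Each $A_i$ meets at most $s(s-1)$ others. Colour the sets greedily with $s^2$ colours, so that sets of one colour are disjoint. Let $U_1,\dots,U_{s^2}$ be the unions of the colour classes. Inserting at most $\Gamma$ edges gives $\bigsqcup_jG[U_j]$, and $\sum_j|\partial U_j|\le\Gamma$.

Now consider the operation

$$(U,U')\longmapsto(U\cup U',\ U\cap U').$$

It moves $U'\setminus U$ from the second graph to the first. Every edge it deletes or inserts belongs to $\partial U$, so it costs at most $2|\partial U|$. By submodularity of cuts, it does not increase $|\partial U|+|\partial U'|$.

On the membership bits of each node, this operation acts as a comparator. Apply it along a sorting network on $s^2$ inputs of depth $O(\log s)$, which can be built in polynomial time [1]. Each layer costs at most $2\Gamma$. Every node belongs to exactly $s$ sets, so after sorting, $s$ sets equal $V(G)$ and the rest are empty. The result is $sG$. ∎

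*Proof of Theorem 1.* Apply Lemma 2 to an optimal alignment of $mG$ with $mH$, using the same torso embeddings in every copy. Each part lies in one copy of $G$ and one copy of $H$. It therefore gives a listed match or a conflict-free set for the pair $(G,H)$.

For each listed match, add $1/m$ to its weight. For each set $Q$, add $1/m$ to $x_p$ for all $p\in Q$, and to $z_{pq}$ for all links leaving $Q$. Constraints 1 and 2 hold. Constraint 3 holds because a path from $p\in Q$ to a conflicting token must leave $Q$. The objective is at most $C\Delta^2d(mG,mH)/m$. Taking the infimum over $m$ gives the first inequality.

For the second, we may assume $G\not\cong H$. Lemmas 3 and 4 give, for every $s\ge n$,

$$d_\infty\le C\Delta\log^2s\cdot\mathrm{PT}+C\Delta n\log s/\sqrt s.$$

We may assume $\Delta\le n$. Take $s$ to be a large enough fixed power of $n$. The last term is then at most $1/4$, which is at most $d_\infty/2$ by Proposition 1. ∎

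### A.2 Proof of Theorem 2

**Lemma 5.** *An alignment $\pi$ of $X\sqcup F$ with $Y\sqcup F$ yields, in polynomial time, an alignment $\pi'$ of $X$ with $Y$ such that $c(\pi')\le c(\pi)$.*

*Proof.* Identify the two copies of $F$. Starting from a node $v$ of $X$, apply $\pi$ until the result lies in $Y$, and call it $\pi'(v)$. These chains are finite and disjoint, so $\pi'$ is a bijection. By the triangle inequality, the label cost of $\pi'$ at $v$ is at most the label cost of $\pi$ along its chain.

Now let $e$ be a pair of nodes of $X$. Apply $\pi$ to $e$ until the result is no longer a pair inside $F$. If this chain ends at a pair inside $Y$, that pair is $\pi'(e)$. The cost of $\pi'$ at $e$ is then at most the cost along the chain.

Otherwise the chain ends at a pair with one node in $Y$ and one in $F$, which is a non-edge. In this case, also follow $\pi^{-1}$ from $\pi'(e)$ until the result is no longer inside $F$. This second chain cannot end inside $X$, because it would then end at $e$ and coincide with the first chain. So it too ends at a non-edge. The cost of $\pi'$ at $e$ is at most the total cost along the two chains.

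Since $\pi$ is a bijection on pairs, all these chains use disjoint steps. Summing over nodes and pairs proves the lemma. ∎

*Proof of Theorem 2.* We maintain induced subgraphs $G_j,H_j$ with $n_j$ nodes each, and an alignment $\pi_j$ of $mG_j$ with $mH_j$ of cost at most $m\tau_j$. Initially $n_0=n$ and $\tau_0=\tau$.

For each copy $a$ of $G_j$ and each copy $b$ of $H_j$, the alignment restricts to a match $\sigma_{ab}$. An edge kept by $\pi_j$ is kept by the one match that meets it. An unkept edge meets at most two matches. Therefore

$$\sum_{a,b}|\sigma_{ab}|=mn_j,\qquad\sum_{a,b}c(\sigma_{ab})\le2m\tau_j.$$

Choose among them a nonempty match $\sigma_j$ with $c(\sigma_j)\le2\tau_j|\sigma_j|/n_j$. Delete its nodes to obtain $G_{j+1}$ and $H_{j+1}$.

A total of $c(\sigma_j)$ edits turns $G_j$ and $H_j$ into $G_{j+1}\sqcup F$ and $H_{j+1}\sqcup F$, where $F$ is the graph of kept edges on the nodes of $\sigma_j$. Make these edits in every copy, and cancel $mF$ by Lemma 5. This gives $\pi_{j+1}$, with

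$$\tau_{j+1}=\tau_j+c(\sigma_j)\le\tau_j\Big(1+\frac{2|\sigma_j|}{n_j}\Big).$$

Since $1+2t\le(1-t)^{-2}$ for $0\le t<1$, induction gives $\tau_j\le\tau\,(n/n_j)^2$ whenever $n_j>0$.

Continue while $n_j>\delta n$. The last step multiplies $\tau_j$ by at most 3, so $\sum_jc(\sigma_j)\le3\tau/\delta^2$. The union of the $\sigma_j$ costs at most this sum, because each unkept edge is counted by the first $\sigma_j$ that meets it.

Matching the remaining nodes arbitrarily costs at most $(\Delta+1)\delta n$ more. For $0<\tau<n$, take $\delta=(\tau/n)^{1/3}$. If $\tau\ge n$, any alignment meets the bound. If $\tau=0$, run the procedure until no node remains. ∎

### A.3 Proof of Theorem 3

By [15], deleting $O(n/\sqrt s)$ nodes from a planar graph leaves components of at most $s$ nodes, and these nodes can be found in polynomial time. Delete their edges from $G$ to obtain $G_s$. Then $d(G,G_s)\le C\Delta n/\sqrt s$.

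Apply the first inequality of Theorem 1, Lemma 3 and Lemma 4 to $(G_s,H)$, and then restore the deleted edges. This gives an alignment of $sG$ with $sH$ whose expected cost per copy is at most

$$C\Delta^3\log^2s\,\big(d+\Delta n/\sqrt s\big).$$

Try every power of two $s$ with $2\le s\le2(16\Delta n)^2$, and keep the smallest cost per copy $\tau$. Since $1\le d\le2\Delta n$, one of these values lies between $(16\Delta n/d)^2$ and twice that number. Hence $\mathbb E\tau\le C\Delta^3L^2d$. Theorem 2 gives (a). Together with Jensen's inequality, it gives (b). ∎

### A.4 Proof of Theorem 4

(a) Use no listed matches, and let the tokens be all pairs $(u,y)\in V(G)\times V(H)$. A token owns its two nodes, and distinct tokens conflict if they share a node. Token $(u,y)$ has one port for each edge label seen at $u$ or $y$. If both nodes see the label, the port is linked to the pair of opposite endpoints. Add one dead port if the node labels differ.

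An edge port is open exactly when its one or two edges are unkept. Hence $c(\sigma_Q)\le2\,\mathrm{open}(Q)$. Conversely, an alignment $\pi$ of $mG$ with $mH$ gives one conflict-free set for each pair of copies, with at most $2c(\pi)$ open ports in total. These two facts replace Lemmas 1 and 2.

Conflict-free sets have at most $n$ tokens, so the proof of Lemma 3 applies for any $s\ge n$, without the factor $\Delta$. Lemma 4 and Theorem 2 do not use planarity. Take $s$ to be a large fixed power of $n$ and conclude as in Theorems 1 and 3.

(b) Put $s=\lceil\varepsilon^{-2}\rceil$. Graphs in the class have balanced separators of size $O(\sqrt n)$, computable in polynomial time [2]. Using them recursively, delete $O(\varepsilon n)$ edges to obtain $G_s$ with components of at most $s$ nodes.

List all matches between $G_s$ and $H$ whose kept edges connect their nodes. Each is described by a pair of walks of length at most $2s$, so there are $n^2\Delta^{O(s)}$ of them. The components of kept edges in an optimal alignment form a transport from this list, of cost at most $2d(G_s,H)=O(\varepsilon n)$. Find a cheapest such transport by linear programming. Apply Lemma 4, restore the deleted edges, and apply Theorem 2. ∎

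### A.5 Proof of Proposition 1

For a stable readout, $m(f(G)-f(H))\le d(mG,mH)$ for every $m$. So $f(G)-f(H)\le d_\infty(G,H)$.

For the converse, view a graph as the formal sum of its components. By Lemma 5, $d(G,H)$ depends only on the formal difference $G-H$, and it is subadditive in this difference. Hence $d_\infty$ extends to a seminorm on the rational span of the differences of graphs of equal size.

The Hahn–Banach theorem gives a linear functional bounded by this seminorm that equals $d_\infty(G,H)$ at $G-H$. Extend it linearly to all formal sums. The result is additive and changes by at most one per edit, so it is a stable readout.

Finally, one edit changes the number of components of a given isomorphism type by at most two. Half of this count is a stable readout, and so is its negative. If $G\not\cong H$, some such count differs, so $d_\infty\ge1/2$. ∎

### A.6 Proof of Proposition 2

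Suppose patches with at least $n^{2/3}$ nodes cover half the grid. Then the expected size of the patch containing a random node is at least $n^{2/3}/2$.

Otherwise, smaller patches cover at least $n/2$ nodes. A set of $a\le n/2$ grid nodes has at least $\sqrt a$ boundary edges [8], and $\sqrt a\ge a\,n^{-1/3}$ when $a\le n^{2/3}$. The boundary sizes of these patches therefore sum to at least $n^{2/3}/2$. Each cut edge is counted at most twice. ∎
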